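# The area swept by each of $N$ vicious Brownian paths: Gaussian marginals and exact rate functions for the top path

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the area swept by a single path in a reunion of $N$ vicious Brownian paths with an absorbing wall, as $N\to\infty$. Every one of the $N$ areas is shown to be asymptotically Gaussian, and the variance is determined for the top, bulk and bottom paths. For the top path, both large deviation functions are obtained in closed form. Small areas have speed $N^2$ and a rate expressed through the Bessel functions $K_0$ and $K_2$. This rate comes from the exact solution of a free boundary problem for a Fermi gas at constant pressure. Large areas have speed $N$ and an elementary rate, which also bounds the tail for every finite $N$.

**Keywords:** Vicious walkers · Airy distribution function · Large deviations · Random matrices · Free boundary problems

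## 1 Introduction

Non-intersecting walkers entered statistical physics through the work of de Gennes [1] and Fisher [2], and they are now a standard link between interfaces, free fermions and random matrices. The area under one Brownian excursion follows the Airy distribution, found by Darling, Louchard and Takács [3–5]. Pérez Castillo and Boyer [6] joined the two subjects by computing the law of the total area $A_1+\dots+A_N$ under $N$ vicious paths. They left open the laws of the individual areas, in particular those of the top and bottom paths, and their rare events. Earlier, Tracy and Widom [7] had studied the means of these two areas, but not their higher moments. The obstacle is that a force acting on one path is not a one-body potential, so the eigenfunctions are no longer Slater determinants.

Here we address this problem for large $N$, for reunions with an absorbing wall. We prove that each $A_k$ is asymptotically Gaussian, however $k$ depends on $N$. Its standard deviation is of order $N^{-1/3}$ at the top, $N^{-1/2}$ in the bulk and $N^{-1}$ at the bottom. We also find both rate functions of the top area $A_N$. The central formula is
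$$
\lim_{N\to\infty}\frac1{N^2}\log \mathbb E\,e^{-pN^{3/2}A_N}=\log(1-m)+m+\frac{m^2}2,\qquad m=1-\frac{K_0(u)}{K_2(u)},
$$
where $p>0$ and $u$ is fixed by $(3\pi p)^{2/3}=8(1-m)/u^2$.

Explicit rates of speed $N^2$ are known for an extreme eigenvalue at one time [8] and for the maximal height of the top path [9]. Both reduce to Coulomb gases on a line, whereas the area involves the whole history of the gas. The relevant hydrodynamics is due to Matytsin [10]. It was made rigorous for empirical measures by Guionnet and Zeitouni [11], with a wall by Guionnet and Huang [12], and for the Airy lines by Quastel and Rodriguez [13]. The top area is not a continuous function of the empirical measure, and it leads to a free boundary on which the density stays positive. We solve that problem and prove directly that its solution gives the asymptotics.

Large areas arise from the detachment of the top path. This mechanism appears in the work of Donati-Martin and Maïda [14] on Hermitian Brownian motion and in the tangent method [15]. For typical fluctuations, Duits [16] proved Gaussian limits for linear statistics of non-colliding processes. Pu [17] used association to treat long time averages of Airy processes, and we use association in the same way near the edges.

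Section 2 defines the model and Section 3 gives two inequalities for propagators. Small and large areas of the top path are treated in Sections 4 and 5, and typical fluctuations in Section 6. The solution of the free boundary problem and two technical points are placed in the appendices.

## 2 Model definitions

Let $W=\{0<x_1<\dots<x_N\}$. The reunion $x(t)$, $0\le t\le1$, is the limit of standard Brownian bridges conditioned to stay in $W$, as both end points tend to the origin. The areas are
$$A_k=\int_0^1x_k(t)\,dt .$$
A duration $T$ would multiply each of them by $T^{3/2}$. Operators on $W$ carry Dirichlet conditions, and $\|\cdot\|$ is the norm of $L^2(W)$. Put
$$
h(x)=c_N\prod_ix_i\prod_{i<j}(x_j^2-x_i^2),\qquad \Psi_0=h\,e^{-|x|^2/4},\qquad \psi_t=t^{-N^2-N/2}\,h\,e^{-|x|^2/2t},
$$
with $c_N>0$ chosen so that $\|\Psi_0\|=1$. On $[\epsilon,1-\epsilon]$ the reunion is Brownian motion killed on leaving $W$, with weight $\psi_\epsilon$ at each end.

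We also use the stationary form of the process [7]. Set $t=\frac12(1+\tanh\sigma)$ and $x(t)=\sqrt{t(1-t)}\,\xi(\sigma)$. Then $\xi$ is the stationary diffusion with one-time density $\Psi_0^2$ and generator $-\Psi_0^{-1}\mathcal H\Psi_0$, where
$$\mathcal H=\sum_{i=1}^N\Big(-\partial_i^2+\frac{x_i^2}4\Big)-N^2-\frac N2\ \ge0 .$$
The one-particle states $\varphi_j$, $j\ge0$, are the odd Hermite functions normalised on $(0,\infty)$, with energies $2j+\frac32$. In these variables
$$
A_k=\int_{\mathbb R}\omega(\sigma)\xi_k(\sigma)\,d\sigma,\qquad \omega=\frac1{4\cosh^3\sigma},\qquad \int\omega=\frac\pi8,\qquad\int\omega^2=\frac1{15}.\tag{1}
$$
Throughout, $R=\sqrt{8N}$, $a_*=\pi/\sqrt8$, and $\nu(dz)=\frac4\pi\sqrt{1-z^2}\,dz$ on $[0,1]$. We rely on three standard facts.

**(F1) Association and log-concavity.** Any finite family of values $x_i(t)$, or of their integrals against bounded non-negative weights, is associated: increasing functions of it are non-negatively correlated. Its law is also log-concave (Appendix A). A real log-concave variable satisfies $\mathbb E|Y|^q\le C_q(\mathbb E|Y|)^q$, and a tight family of such variables has uniform exponential tails [18].

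**(F2) Rigidity.** Let $z_i=\xi_i/R$, and let $z_i^*$ be the $i/N$-quantile of $\nu$. For each $\delta>0$, outside an event of probability smaller than every power of $1/N$,
$$|z_i-z_i^*|\le N^{-2/3+\delta}(N+1-i)^{-1/3}\quad\text{for all }i .$$
Indeed, $\Psi_0^2$ is the law of the positive eigenvalues of a Gaussian antisymmetric Hermitian matrix of order $2N+1$ [19, Ch. 13], and the rigidity theorem of [20] applies to this matrix.

**(F3) Edge limits.** In finite-dimensional distributions,
$$\sqrt{2N}\,\xi_1\Big(\frac s{4N}\Big)\to\mathcal B(s),\qquad (2N)^{1/6}\Big(\xi_N\Big(\frac{s}{(2N)^{1/3}}\Big)-R\Big)\to\mathcal A(s).$$
Here $\mathcal A$ is the Airy$_2$ process, and $\mathcal B$ is the lowest path for the extended Bessel kernel of parameter $\frac12$. The first limit is proved in [7]. The second follows from the extended kernel of [7] exactly as for bridges [21, Sec. 1.4]: Plancherel–Rotach asymptotics give the limiting kernel, and the bound (22) below dominates the Fredholm series. By (F1) all moments converge. In particular $\mathbb E\xi_1\asymp N^{-1/2}$ and $\mathbb E|\xi_N-R|=O(N^{-1/6})$.

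## 3 Path integral approach

By the Feynman–Kac formula, Laplace transforms of $A_N$ are given by solutions of
$$\partial_t\Theta=D\Delta\Theta-F\Theta\quad\text{in }W .$$
In our applications $F$ is a polynomial in $x$ of degree at most two. The solution $\Theta_t$ is positive and smooth in $W$, with Gaussian decay. We bound it from both sides. The first bound is Davies' method of exponential weights [22], and the second is a form of Nelson's action principle [23].

**Lemma 1.** (a) For every Lipschitz $V(t)\in\mathbb R^N$ and almost every $t$,
$$\frac d{dt}\log\|e^{V\cdot x}\Theta_t\|\le D|V|^2-\inf\operatorname{spec}\big(-D\Delta+F-\dot V\cdot x\big).$$

(b) Let $D=\frac12$. Let $\mu_t$ be probability densities transported by a smooth velocity field $v$, with $\sqrt{\mu_t}\in C_c^\infty(W)$. Then
$$\log\|\Theta_{t_1}\|\ge\int\mu_{t_0}\log\frac{\Theta_{t_0}}{\sqrt{\mu_{t_0}}}-\int_{t_0}^{t_1}\Big[\tfrac12\|\nabla\sqrt{\mu_t}\|^2+\int\mu_t\big(\tfrac12|v|^2+F\big)\Big]dt .$$

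*Proof.* (a) Put $\Upsilon=e^{V\cdot x}\Theta$, differentiate $\|\Upsilon\|^2$, and use
$$\nabla(e^{V\cdot x}\Upsilon)\cdot\nabla(e^{-V\cdot x}\Upsilon)=|\nabla\Upsilon|^2-|V|^2\Upsilon^2 .$$

(b) Put $\ell=\log(\Theta/\sqrt\mu)$. The continuity equation and an integration by parts give
$$\frac d{dt}\int\mu\ell=\tfrac12\int\mu|\nabla\ell+v|^2-\tfrac12\|\nabla\sqrt\mu\|^2-\int\mu\big(\tfrac12|v|^2+F\big).$$
Drop the first term on the right. At time $t_1$, the Jensen and Cauchy–Schwarz inequalities give $\int\mu\ell\le\log\|\Theta\|$. ∎

We need one more inequality. With $x_N$ frozen, the other coordinates have at least the ground state energy of $N-1$ particles. This is $2N-\frac12$ less than that of $N$ particles. Hence
$$\mathcal H\ge\tfrac14(x_N^2-R^2)\ge\tfrac R2(x_N-R).\tag{2}$$
Testing (2) on $\Psi_0$ gives $\mathbb E\xi_N\le R$, and so $\mathbb EA_N\le a_*\sqrt N$.

## 4 Small areas of the top path

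For $u>0$ define
$$m=1-\frac{K_0(u)}{K_2(u)},\qquad\kappa=\frac{\sqrt{8(1-m)}}u,\qquad p=\frac{\kappa^3}{3\pi},\qquad a_-=\pi\,\frac{\kappa^2-2m^2}{\kappa^3}.\tag{3}$$
The identities $K_0'=-K_1$, $(u^2K_2)'=-u^2K_1$ and $K_2-K_0=2K_1/u$ give
$$u\kappa\kappa'=-2m^2 .\tag{4}$$
Thus $p$ is strictly decreasing in $u$, and it runs from $\infty$ to $0$.

**Theorem 1.** The map $u\mapsto a_-$ is an increasing bijection from $(0,\infty)$ onto $(0,a_*)$. For each fixed $u>0$,
$$\phi(p):=-\lim_{N\to\infty}\frac1{N^2}\log\mathbb E\,e^{-pN^{3/2}A_N}=-\log(1-m)-m-\frac{m^2}2,\tag{5}$$
$$I_-(a_-):=-\lim_{N\to\infty}\frac1{N^2}\log\mathbb P\big(A_N\le a_-\sqrt N\big)=-\log(1-m)-m+\frac{m^2}6-\frac{\kappa^2}3 .\tag{6}$$

### 4.1 A Fermi gas at constant pressure

Think of $\sqrt N X(s,t)$ as the position of path number $sN$. The force on the top path fixes the pressure at $s=1$. The following proposition is proved in Appendix B. In it, $Q$ denotes $\sqrt8$ times the quantile function of $\nu$, so that $\int_0^1Q^2=2$.

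**Proposition 1.** For each $u>0$ there is a smooth function $X$ on $[0,1]\times(0,1)$, with $X_s>0$ and $X(s,1-t)=X(s,t)$, such that
$$X_{tt}=P_s,\qquad P:=\frac{\pi^2}{3X_s^3},\qquad X(0,t)=0,\qquad P(1,t)=p .\tag{7}$$
As $t\to0$, uniformly in $s$,
$$X/\sqrt t\to Q,\qquad\sqrt t\,X_t\to Q/2,\qquad X_s\ge\sqrt t\ \text{ for small }t.\tag{8}$$
Moreover $\int_0^1X(1,t)\,dt=a_-$.

Integrating $(PX)_s$ over $s$ and using (7) gives
$$pX(1,t)=\int_0^1\Big(\frac{\pi^2}{3X_s^2}+XX_{tt}\Big)ds .\tag{9}$$

Put $\lambda=pN^{3/2}$, $Z=\mathbb Ee^{-\lambda A_N}$ and $Z_\epsilon=\mathbb E\exp(-\lambda\int_\epsilon^{1-\epsilon}x_N)$. Association, Jensen's inequality and $\mathbb E\xi_N\le R$ give
$$e^{-Cp\epsilon N^2}Z_\epsilon\le Z\le Z_\epsilon .\tag{10}$$
By time reversal, $Z_\epsilon=\|\Theta_{1/2}\|^2$, where $D=\frac12$, $F=\lambda x_N$ and $\Theta_\epsilon=\psi_\epsilon$. We shall compare $-N^{-2}\log Z_\epsilon$ with
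$$\phi_\epsilon=\log\epsilon-1+\int_\epsilon^{1/2}\!\!\int_0^1\Big(\frac{\pi^2}{X_s^2}-X_t^2\Big)ds\,dt .$$
Below, $o_\epsilon(1)$ denotes a quantity that tends to zero with $\epsilon$.

### 4.2 Upper bound

Apply Lemma 1(a) with $V_i=N^{3/2}\int_{(i-1)/N}^{i/N}X_t\,ds$. Then $V(\frac12)=0$ and $|V|^2=N^2\int X_t^2\,ds+o(N^2)$. By (7) and summation by parts, with $x_0=0$,
$$\lambda x_N-\dot V\cdot x=N^{3/2}\sum_{i=1}^NP\big(\tfrac{i-1}N,t\big)(x_i-x_{i-1}).$$

Fix $n$ and freeze $x_n,x_{2n},\dots$. Between two consecutive frozen points at distance $l$ there are $n-1$ particles. Their kinetic energy is at least $\pi^2(n-1)^3/(6l^2)$. If $\bar P$ is the minimum of $P$ over this block, its total energy is at least
$$\min_{l>0}\Big[\frac{\pi^2(n-1)^3}{6l^2}+N^{3/2}\bar Pl\Big]=\frac{n-1}2\,N(3\pi\bar P)^{2/3}.$$
All omitted terms are non-negative, and $(3\pi P)^{2/3}=\pi^2/X_s^2$. Sum over the blocks, then let $N\to\infty$ and $n\to\infty$ in this order. Uniformly on $[\epsilon,\frac12]$, we obtain
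$$\inf\operatorname{spec}\big(-\tfrac12\Delta+\lambda x_N-\dot V\cdot x\big)\ge N^2\int_0^1\frac{\pi^2}{2X_s^2}\,ds-o(N^2).$$

At the initial time, the inequality $2V\cdot x\le|x|^2/(2\epsilon)+2\epsilon|V|^2$ gives
$$\|e^{V\cdot x}\psi_\epsilon\|^2\le\epsilon^{-N^2-N/2}e^{2\epsilon|V|^2}.$$
By (8), $2\epsilon\int X_t(s,\epsilon)^2ds\to1$. Therefore
$$\limsup_{N\to\infty}N^{-2}\log Z_\epsilon\le-\phi_\epsilon+o_\epsilon(1).\tag{11}$$

### 4.3 Lower bound

Fix $n$. For $r\in\{n,n+1\}$, choose a normalised, non-negative, smooth function $\chi_r$ with compact support in $\{0<s_1<\dots<s_r<1\}$ and
$$\|\nabla\chi_r\|^2\le\pi^2(r+1)^3/3 .$$
This is possible because the lowest Dirichlet eigenvalue of this simplex is $\pi^2\sum_{j\le r}j^2$.

For large $N$, cut $[0,1]$ into cells of length $n/N$ or $(n+1)/N$. In each cell of length $r/N$, independently, place $r$ points with the rescaled density $\chi_r^2$. The resulting points $S_1<\dots<S_N$ have a density $\Psi^2$. With $S_0=0$, they satisfy
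$$|S_i-i/N|\le(n+1)/N,\qquad S_i-S_{i-1}\ge c(n)/N .\tag{12}$$

Let $\mu_t$ be the density of $(\sqrt NX(S_i,t))_{i\le N}$. A change of variables gives
$$\tfrac12\|\nabla\sqrt{\mu_t}\|^2=\frac1{2N}\sum_i\Big\|\frac1{X_s}\Big(\partial_i\Psi-\frac{X_{ss}}{2X_s}\Psi\Big)\Big\|^2\le\Big(1+\frac1n\Big)^3N^2\int_0^1\frac{\pi^2}{6X_s^2}\,ds+o(N^2),$$
where $X_s$ and $X_{ss}$ in the $i$-th term are evaluated at $(S_i,t)$. By (12),
$$\int\mu_t\big(\tfrac12|v|^2+\lambda x_N\big)=N^2\Big(\tfrac12\int_0^1X_t^2\,ds+pX(1,t)\Big)+o(N^2).$$

It remains to evaluate the initial term in Lemma 1(b). The product structure gives $\int\mu_\epsilon\log\mu_\epsilon=O(N\log N)$. Selberg's integral and Stirling's formula give
$$c_N^{-2}=2^{N^2-N/2}\prod_{j<N}j!\,\Gamma(j+\tfrac32)=\exp\big(N^2(\log N+\log2-\tfrac32)+o(N^2)\big).$$
Put $Y=X(\cdot,\epsilon)/\sqrt\epsilon$. Uniformly on the support of $\mu_\epsilon$,
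$$\frac2{N^2}\log\psi_\epsilon\to-\log\epsilon-\log2+\frac32+\iint\log|Y(s)^2-Y(s')^2|\,ds\,ds'-\int Y^2 ,$$
since (12) controls the logarithmic singularities of the Riemann sums. For $Y=Q$ the double integral is twice the logarithmic integral of the semicircle law of variance $2$, namely $\log2-\frac12$. By (8) and dominated convergence, the right side is therefore $-\log\epsilon-1+o_\epsilon(1)$.

Apply Lemma 1(b) and let $n\to\infty$. This gives
$$\liminf_{N\to\infty}\frac{\log Z_\epsilon}{N^2}\ge-\log\epsilon-1-\int_\epsilon^{1/2}\Big[\int_0^1\Big(X_t^2+\frac{\pi^2}{3X_s^2}\Big)ds+2pX(1,t)\Big]dt+o_\epsilon(1).\tag{13}$$
Insert (9) and integrate $XX_{tt}$ by parts in $t$. We have $X_t(\cdot,\frac12)=0$, and $\int XX_t\,ds\to1$ as $t\to0$. Hence the right side of (13) equals $-\phi_\epsilon+o_\epsilon(1)$.

### 4.4 The Laplace transform and its inversion

By (10), (11) and (13), the limit $\phi(p)$ exists and equals $\lim_{\epsilon\to0}\phi_\epsilon$. Jensen's inequality gives $0\le\phi(p)\le pa_*$.

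The trial densities built for $p$ may be used with any other pressure $\tilde p>0$. Only the term $2pX(1,t)$ in (13) changes, so Proposition 1 gives
$$\phi(\tilde p)\le\phi(p)+(\tilde p-p)\,a_- .$$
Since $a_-$ is continuous in $p$, the function $\phi$ is concave and differentiable, with $\phi'(p)=a_-$. From (4) and $\kappa^2u^2=8(1-m)$ we get
$$\frac{m^2m'}{1-m}=(\kappa^2-2m^2)\frac{\kappa'}\kappa=a_-\frac{dp}{du}.$$
Integrating from $u=\infty$, where $m=p=\phi=0$, proves (5).

The function $a_-(u)$ is analytic and, by concavity of $\phi$, monotone. Its limits are $0$ and $a_*$, so it is strictly increasing.

Chebyshev's inequality bounds the probability in (6) by $Ze^{pa_-N^2}$. For the reverse bound, tilt the law with a pressure $\tilde p>p$. Since $\phi$ is differentiable, $A_N/\sqrt N$ then converges in probability to $\phi'(\tilde p)<a_-$. Undoing the tilt and letting $\tilde p\downarrow p$ gives $I_-=\phi(p)-pa_-$, which is (6). ∎

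For large $u$, the expansions of $K_0$ and $K_2$ give $1-a_-/a_*\sim3/(8u^2)$ and $pa_*\sim8/(3u^3)$. For small $u$ we have $a_-\sim\pi/\kappa$. Since $I_-'=-p$, it follows that
$$I_-(a)\sim\frac25\Big[\frac83\Big(1-\frac a{a_*}\Big)\Big]^{5/2}\quad(a\uparrow a_*),\qquad I_-(a)\sim\frac{\pi^2}{6a^2}\quad(a\downarrow0).$$
The exponent $5/2$ replaces the exponent $3$ of the maximal height [9].

## 5 Large areas of the top path

For $b>0$ put
$$a_+=a_*+\frac1{\sqrt2}\Big(\frac23\sinh b+\frac{\sinh b}{3\cosh^2b}-\arctan\sinh b\Big),\qquad I_+(a_+)=\frac23\sinh2b+\frac83\tanh b-4b .$$
Differentiation shows that $a_+$ increases from $a_*$ to $\infty$, and that $I_+'(a_+)=4\sqrt2\cosh b$.

**Theorem 2.** For every $N\ge1$ and every $a>a_*$,
$$\mathbb P(A_N\ge a\sqrt N)\le e^{-NI_+(a)} .$$
If $a_N$ is bounded and $N^{2/3}(a_N-a_*)\to+\infty$, then
$$\log\mathbb P(A_N\ge a_N\sqrt N)\sim-NI_+(a_N).$$

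*Proof.* Define
$$\Xi(\sigma)=\frac R2\Big(\frac{\cosh\sigma}{\cosh b}+\frac{\cosh b}{\cosh\sigma}\Big)\ \text{ for }|\sigma|\le b,\qquad\Xi=R\ \text{ otherwise}.$$
Then $\Xi\in C^1$ and $\Xi\ge R$. Put $\lambda=2R\cosh b$. Direct calculation gives $\Xi-\ddot\Xi=2\lambda\omega$ on $(-b,b)$, and
$$\int\omega\,\Xi=a_+\sqrt N,\qquad\frac14\int(\dot\Xi^2+\Xi^2-R^2)=NI_+(a_+).\tag{14}$$

By (2), $\mathcal H-\theta x_N\ge-\theta^2-R^2/4$ for every $\theta$. Since $\mathcal H\ge0$, (2) also gives $\mathcal H-\theta x_N\ge-\theta R$ for $0\le\theta\le R/2$.

Apply Lemma 1(a) to the evolution with Hamiltonian $\mathcal H-\lambda\omega x_N$, with $D=1$ and $V=(0,\dots,0,\dot\Xi/2)$. Start from $\Psi_0$ at time $-T$, pair with $\Psi_0$ at time $T$, and let $T\to\infty$. The effective force $\theta=\lambda\omega+\ddot\Xi/2$ equals $\Xi/2$ on $(-b,b)$ and lies in $[0,R/2]$ elsewhere. Thus
$$\log\mathbb Ee^{\lambda A_N}\le\int_{|\sigma|>b}\lambda\omega R+\frac14\int_{-b}^b(\dot\Xi^2+\Xi^2+R^2)=\lambda a_+\sqrt N-NI_+(a_+).$$
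Chebyshev's inequality gives the first claim.

For the lower bound, let $\widetilde{\mathbb P}$ be the law obtained by adding $\eta=\Xi-R\ge0$ to $\xi_N$. This shift preserves the ordering. By the Cameron–Martin formula, $\mathbb E\xi_N\le R$ and (14), its relative entropy is
$$\operatorname{Ent}(\widetilde{\mathbb P}\,|\,\mathbb P)=\frac14\int\big(\dot\eta^2+\eta^2+2\eta\,\mathbb E\xi_N\big)\le NI_+(a_+).$$
Fix $\delta>0$ and choose $b$ with $a_+-a_*=(1+\delta)(a_N-a_*)$. By (F3), $\mathbb E|A_N-a_*\sqrt N|=O(N^{-1/6})$. Hence the event $E=\{A_N\ge a_N\sqrt N\}$ has $\widetilde{\mathbb P}(E)\to1$. The entropy inequality gives
$$-\log\mathbb P(E)\le\frac{NI_+(a_+)+\log2}{\widetilde{\mathbb P}(E)} .$$
On bounded sets $4\sqrt2\le I_+'\le C$. Therefore $NI_+(a_N)\to\infty$ and $I_+(a_+)\le(1+C\delta)I_+(a_N)$. Let $\delta\to0$. ∎

The right tail thus begins as a pure exponential, with $I_+(a)\sim4\sqrt2\,(a-a_*)$. For large $a$ it has the one-path form $I_+(a)\sim6a^2$.

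## 6 Typical fluctuations of the marginals

Let $T_n$ and $U_n$ be the Chebyshev polynomials of the first and second kind. For $n\ge1$ and a stationary process $Y$, put
$$\Omega_n=\iint\omega(\sigma)\omega(\sigma')e^{-2n|\sigma-\sigma'|}d\sigma\,d\sigma',\qquad\chi(Y)=\int_{\mathbb R}\operatorname{Cov}(Y(0),Y(s))\,ds .$$
By (1), $n\Omega_n\to1/15$.

**Theorem 3.** For every sequence $k=k_N\in\{1,\dots,N\}$, the variable $(A_k-\mathbb EA_k)/\sqrt{\operatorname{Var}A_k}$ converges in law to a standard Gaussian. If $k/N\to\nu([0,\gamma])$ with $0<\gamma<1$, then
$$N\operatorname{Var}A_k\to\sum_{n\ge1}\frac{U_{2n-1}(\gamma)^2}{2n}\,\Omega_n .\tag{15}$$
The constants $\chi(\mathcal A)$ and $\chi(\mathcal B)$ are finite and positive, and
$$\operatorname{Var}A_N\sim\frac{\chi(\mathcal A)}{15\,(2N)^{2/3}},\qquad\operatorname{Var}A_1\sim\frac{\chi(\mathcal B)}{120\,N^2}.\tag{16}$$

The asymptotics (16) are proved in Appendix C. For the rest, passing to subsequences, we may assume that $\gamma_k:=\mathbb Ez_k$ tends to some $\gamma\in[0,1]$. By (F2), this is the $\gamma$ of (15).

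### 6.1 Low excitations

The eigenfunctions of $\mathcal H$ are Slater determinants. Divided by $\Psi_0$, those of eigenvalue $2n$ span a space $\mathcal E_n\subset L^2(\Psi_0^2)$, with projection $\Pi_n$. The sum $\mathcal E_{\le M}$ consists of the symmetric polynomials of degree at most $M$ in $\xi_1^2,\dots,\xi_N^2$. For any polynomials $F,G$ on $W$,
$$[F,G]:=\mathbb E[\nabla F\cdot\nabla G]=\sum_n2n\,\mathbb E[\Pi_nF\,\Pi_nG].$$
With $d_n=\mathbb E(\Pi_n\xi_k)^2$, we have
$$\operatorname{Cov}(\xi_k(0),\xi_k(\sigma))=\sum_{n\ge1}d_ne^{-2n|\sigma|},\qquad\operatorname{Var}A_k=\sum_{n\ge1}d_n\Omega_n .\tag{17}$$

Let $F_n$ be $\frac{\sqrt2}n\sum_iT_{2n}(z_i)$ minus its mean. Then $\partial_iF_n=N^{-1/2}U_{2n-1}(z_i)$. Put $\Gamma_{nl}=\nabla F_n\cdot\nabla F_l$, and let $\mathcal R$ be the event $\max_i|z_i-z_i^*|\le N^{-1/2}$. Its complement is negligible by (F2).

Take $M\le N^{1/20}$. The polynomials $U_{2n-1}$, $n\le M$, are orthonormal for $\nu$. Their pairwise products have derivatives $O(M^4)$ on $[0,1+N^{-1/2}]$. So on $\mathcal R$, the $M\times M$ matrix $\Gamma$ is within $CM^5N^{-1/2}=o(1)$ of the identity in operator norm.

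Every $G\in\mathcal E_{\le M}$ is a polynomial in $F_1,\dots,F_M$. Hence, with random coefficients $\beta_n$,
$$\nabla G=\sum_{n\le M}\beta_n\nabla F_n,\qquad|\beta|\le2|\nabla G|\ \text{ on }\mathcal R.\tag{18}$$
We draw three conclusions by testing against $G\in\mathcal E_{\le M}$ with $[G,G]=1$. In each case the contribution of $\mathcal R^c$ is bounded by the Cauchy–Schwarz inequality.

First, $[\xi_k,G]=\mathbb E\,\partial_kG$. Taking the supremum over $G$ gives
$$\sum_{n\le M}2n\,d_n\le\frac CN\,\mathbb E\Big[1_{\mathcal R}\sum_{n\le M}U_{2n-1}(z_k)^2\Big]+O(N^{-10}).\tag{19}$$

Second, fix $n$ and let $G\in\mathcal E_{\le n-1}$. On $\mathcal R$ we have $\nabla F_n\cdot\nabla G=\sum_{l<n}\Gamma_{nl}\beta_l=o(1)|\nabla G|$. Thus
$$[F_n-\Pi_nF_n,\,F_n-\Pi_nF_n]\to0 .\tag{20}$$

Third, fix $M$. On $\mathcal R$,
$$\sqrt N\,\partial_kG-\sum_{n\le M}U_{2n-1}(\gamma)\nabla F_n\cdot\nabla G=\sum_{l\le M}\beta_l\Big(U_{2l-1}(z_k)-\sum_{n\le M}U_{2n-1}(\gamma)\Gamma_{nl}\Big)=o(1)|\nabla G| .$$
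Consequently
$$\sqrt N\sum_{n=1}^M\Pi_n\xi_k-\sum_{n=1}^MU_{2n-1}(\gamma)F_n\to0\quad\text{in }L^2 .\tag{21}$$

### 6.2 Paths in the bulk

Let $0<\gamma<1$. Since $U_n(z)^2\le(1-z^2)^{-1}$ for $|z|<1$, the right side of (19) is at most $CM/N$ for all $M\le N^{1/20}$. By (F2), $\operatorname{Var}\xi_k=O(N^{-1+1/40})$. Summing over dyadic ranges of $n$ gives, for fixed $M$,
$$\sum_{n>M}d_n\Omega_n\le\frac C{MN}+CN^{-1/20}\operatorname{Var}\xi_k=\frac{C}{MN}+o(N^{-1}).$$
By (21), it therefore suffices to find the joint limit of the variables $\int\omega F_n(\xi(\sigma))\,d\sigma$ for $n\le M$.

Itô's formula and (20) give
$$dF_n=(-2nF_n+\rho_n)\,d\sigma+d\mathcal M_n ,$$
where $\rho_n\to0$ in $L^2$ and the martingales satisfy $d\langle\mathcal M_n,\mathcal M_l\rangle=2\Gamma_{nl}\,d\sigma$. Let $\omega_n(\sigma)=\int_\sigma^\infty e^{-2n(\sigma'-\sigma)}\omega(\sigma')\,d\sigma'$. Integrating $d(\omega_nF_n)$ over $\mathbb R$ yields
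$$\int\omega F_n\,d\sigma=\int\omega_n\,d\mathcal M_n+o(1)\quad\text{in }L^2 .$$
We have $\Gamma_{nl}\to\delta_{nl}$ in $L^1$. By the martingale central limit theorem, these integrals converge to independent Gaussians with variances $2\int\omega_n^2=\Omega_n/(2n)$. Letting $M\to\infty$ proves (15) and the Gaussian limit.

### 6.3 Paths near the edges

Let $\gamma\in\{0,1\}$. We first show that every fixed excitation is now negligible. The polynomials $U_{2n-1}$ are odd, $\mathbb Ez_k^q\le C_q\gamma_k^q$ by (F1), and $\gamma_k\ge\gamma_1\ge c/N$ by (F3). So (19) gives $d_n=O(\gamma_k^2/N)$ for each fixed $n$. Together with (20), this gives
$$N^{-1/2}\big|\mathbb EU_{2n-1}(z_k)\big|=\big|[\xi_k,F_n]\big|\le(1+o(1))\sqrt{2n\,d_n}+o(\gamma_kN^{-1/2}).$$
Since $|U_{2n-1}'(0)|=U_{2n-1}(1)=2n$, in both cases $|\mathbb EU_{2n-1}(z_k)|/\gamma_k\to2n$. Hence $\liminf Nd_n/\gamma_k^2\ge2n$. The series $\sum n\Omega_n$ diverges, so $N\operatorname{Var}A_k/\gamma_k^2\to\infty$. Therefore $d_n=o(\operatorname{Var}A_k)$ for each fixed $n$.

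Divide $\mathbb R$ into $r$ intervals $B_j$ on which $\omega^2$ has equal integrals, and put
$$\Sigma_j=(\operatorname{Var}A_k)^{-1/2}\int_{B_j}\omega\,(\xi_k-\mathbb E\xi_k)\,d\sigma .$$
Let $\Omega_n^{jl}$ be the part of $\Omega_n$ that comes from $B_j\times B_l$. Then $\Omega_n^{jl}/\Omega_n\to\delta_{jl}/r$ as $n\to\infty$. By (17) and the previous paragraph, $\operatorname{Cov}(\Sigma_j,\Sigma_l)\to\delta_{jl}/r$.

The $\Sigma_j$ are associated, so Newman's inequality [24] gives
$$\Big|\mathbb Ee^{i\theta\sum_j\Sigma_j}-\prod_j\mathbb Ee^{i\theta\Sigma_j}\Big|\le\theta^2\sum_{j<l}\operatorname{Cov}(\Sigma_j,\Sigma_l)\to0 .$$
They are also log-concave, so $\mathbb E|\Sigma_j|^3\le Cr^{-3/2}$ for large $N$. The product is therefore $e^{-\theta^2/2}+O(r^{-1/2})+o(1)$. Letting $r\to\infty$ proves the Gaussian limit. ∎

## 7 Conclusions

For reunions with an absorbing wall, every individual area becomes Gaussian as $N\to\infty$, and both rate functions of the top area are explicit. The quantum problem with a force on one path is not solved by Slater determinants. Its large $N$ limit is nevertheless solvable, because a boundary at constant pressure is a straight line in the hodograph plane.

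Several questions remain. We have not obtained the laws at finite $N$, the crossovers from the Gaussian window to the two tails, or the rare events of the bottom path. Meanders and reflecting walls have not been treated.

## Appendix A. Association and log-concavity

Take independent Brownian bridges with end points in $W$, and condition them to lie in $\overline W$ at the times of a finite grid. The density of the grid values is a Gaussian density times the indicator of a convex set. The Gaussian precision matrix has non-positive off-diagonal entries. The convex set is closed under coordinatewise maxima and minima. The density is therefore log-concave and satisfies the FKG lattice condition, so the grid values are associated [25].

Both properties survive weak limits and linear maps with non-negative coefficients. Refine the grid, then send the end points to the origin. Finally, approximate integrals by linear combinations of path values. This proves (F1).

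## Appendix B. Solution of the free boundary problem

We prove Proposition 1 by a hodograph construction. On the strip $\mathcal S=\{0\le\operatorname{Im}w\le\pi/2\}$, put
$$\zeta=u\kappa\sinh w,\qquad r=u\kappa\cosh w,\qquad f=\zeta+i\kappa .$$
Then $\operatorname{Im}f\ge\kappa$, with equality on the real line. Let $g$ be the entire solution of
$$i\kappa g'=rg-\tfrac12r^2-2m,\qquad g(i\pi/2)=0 .\tag{B1}$$
Define smooth real functions $y$ and $t$ on $\mathcal S$ by $y-(t-\frac12)f=g$. With $J=g'+(t-\frac12)r$,
$$dy-f\,dt=J\,dw,\qquad dt=-\frac{\operatorname{Im}(J\,dw)}{\operatorname{Im}f}.\tag{B2}$$
Uniqueness in (B1) gives $g(-\bar w)=\overline{g(w)}$. Thus the reflection $w\mapsto-\bar w$ sends $(y,t,f,J)$ to $(y,1-t,-\bar f,-\bar J)$.

### B.1 The boundary lines

On the real line, $\operatorname{Im}g=-\kappa(t-\frac12)$. The imaginary part of (B1) then gives $\operatorname{Re}J=0$.

On the line $w=\theta+i\pi/2$, write $g=i\eta(\theta)$. Equation (B1) becomes
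$$\kappa\big(\eta\,e^{-u\cosh\theta}\big)'=\big[2m-4(1-m)\sinh^2\theta\big]e^{-u\cosh\theta},\qquad\eta(0)=0 .$$
So $\eta$ is real, and on this line $y=0$ and $\operatorname{Re}J=0$. The integral of the right side over $(0,\infty)$ is $2mK_0-2(1-m)(K_2-K_0)$. It vanishes by the choice of $m$ in (3). Hence
$$\eta(\theta)=o(e^{u\cosh\theta})\quad\text{as }\theta\to\infty.\tag{B3}$$

### B.2 The ends of the strip

For large $\operatorname{Re}w$, use the coordinate $\zeta$, which lies in the closed first quadrant. By (B1), the function $\alpha=y-tf=g-f/2$ satisfies
$$\alpha-i\kappa\alpha_\zeta=\Phi(\zeta):=\frac{r-\zeta}2+\frac{2m}r=\frac2\zeta+\frac{4(m^2-1)}{\zeta^3}+O(\zeta^{-5}).$$
The homogeneous solution $e^{-i\zeta/\kappa}$ equals $e^{u\cosh\theta}$ on the upper line. It is excluded by (B3), so
$$\alpha=\int_0^\infty e^{-q}\,\Phi(\zeta+i\kappa q)\,dq .$$
Write $\zeta+i\kappa q=f+i\kappa(q-1)$, and note that $|\zeta+i\kappa q|\ge|\zeta|$. Taylor's formula gives, uniformly in the quadrant,
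$$\alpha=\frac2f+\frac{4E_0}{f^3}+O(f^{-4}),\qquad E_0=m^2-1-\frac{\kappa^2}2 .\tag{B4}$$
The same argument applied to $\Phi'$ shows that (B4) may be differentiated. Since $t=-\operatorname{Im}\alpha/\operatorname{Im}f$ and $J=r(\alpha_\zeta+t)$, we get
$$t=\frac2{|f|^2}+O(|f|^{-4}),\qquad y=2t\operatorname{Re}f+O(|f|^{-3}),\qquad J=\frac{4i\operatorname{Im}f}{|f|^2}\big(1+O(|f|^{-1})\big).\tag{B5}$$
Thus $t\to0$ at the right end and, by reflection, $t\to1$ at the left end. Near both ends $\operatorname{Im}J>0$.

### B.3 Absence of critical points

We claim that $J$ has no zero in the closed strip. Since $\partial_{\bar w}J=r\,\partial_{\bar w}t$, (B2) gives $|\partial_{\bar w}J|\le C|J|$ locally. As $J$ is imaginary on both boundary lines, repeated reflection extends it to a locally Lipschitz function on the cylinder $\mathbb C/i\pi\mathbb Z$. The inequality still holds almost everywhere.

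By the similarity principle [26], such a function is locally the product of a holomorphic function and a continuous function without zeros. Its zeros are therefore isolated and have positive degree. Their total degree is the difference of the winding numbers of $J$ around the two ends of the cylinder. Both are zero, because $\operatorname{Im}J>0$ there. This proves the claim.

### B.4 Construction of $X$

By (B2), the form $f^jdy-\frac j{j+1}f^{j+1}dt$ is closed for each $j\ge1$. Taking the imaginary part for $j=1$, define $s$ by
$$\pi\,ds=\operatorname{Im}f\,(dy-\operatorname{Re}f\,dt)=\operatorname{Im}f\;\operatorname{Re}(J\,dw).\tag{B6}$$
It is constant on each boundary line. We take $s=0$ on the upper line, and write $s_1$ for its value on the real line.

Since $J\ne0$, we have $ds\wedge dt\ne0$. Neither $t$ nor its restriction to a boundary line has a critical point. In view of its limits at the ends, $t$ is a proper submersion of $\mathcal S$ onto $(0,1)$. By Ehresmann's theorem, each level set is a single arc joining the two lines. Along this arc $s$ and $y$ are strictly monotone. So $(s,t)$ are global coordinates on $\mathcal S$.

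By (B5), uniformly along the arc as $t\to0$,
$$\sqrt t\operatorname{Re}f=\frac y{2\sqrt t}+o(1),\qquad\sqrt t\operatorname{Im}f=\tfrac12\sqrt{(8-y^2/t)_+}+o(1),\tag{B7}$$
and $y/\sqrt t$ runs from $0$ to $\sqrt8+o(1)$. Hence $s_1=\frac1{2\pi}\int_0^{\sqrt8}\sqrt{8-z^2}\,dz=1$.

Put $X(s,t)=y$. Then (B6) gives
$$X_s=\frac\pi{\operatorname{Im}f},\qquad X_t=\operatorname{Re}f,\qquad P=\frac{(\operatorname{Im}f)^3}{3\pi}.$$
In particular $X(0,t)=0$ and $P(1,t)=p$. The imaginary part of the closed form with $j=2$ is $2\pi(X_t\,ds+P\,dt)$, so $X_{tt}=P_s$. This proves (7). The symmetry in time follows from the reflection $w\mapsto-\bar w$, and (8) follows from (B7).

### B.5 The area

Write $L(t)=X(1,t)$. By (7), the energy
$$E=\int_0^1\Big(\frac{X_t^2}2-\frac{\pi^2}{6X_s^2}\Big)ds-pL=\frac1{6\pi}\operatorname{Im}\int_0^Lf^3dy-pL$$
does not depend on $t$. We evaluate it as $t\to0$. On a level arc $dy=(\alpha_\zeta+t)\,df$, so by (B4) the form $f^3dy$ has the primitive
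$$\tfrac14tf^4-f^2-12E_0\log f+O(|f|^{-1}).$$
At the wall $f$ is imaginary, and the imaginary part of the primitive is $-6\pi E_0+o(1)$. At the other end $f=v+i\kappa$ with $v\to\infty$. There the imaginary part is $v\kappa\,[t(v^2-\kappa^2)-2]+o(1)$, which tends to zero by (B5). Since $L\to0$, we find $E=E_0$.

Finally, (9), which uses only (7), gives
$$\frac d{dt}\int_0^1XX_t\,ds=2E+3pL .$$
By (8) and symmetry, the integral on the left tends to $1$ as $t\to0$ and to $-1$ as $t\to1$. Therefore $3p\int_0^1L\,dt=-2-2E_0=\kappa^2-2m^2$. That is, $\int_0^1L\,dt=a_-$. ∎

## Appendix C. Variances of the top and bottom areas

Let $Y_N$ be either of the rescaled processes in (F3). Its time scale is $\tau=(2N)^{-1/3}$ at the top and $\tau=(4N)^{-1}$ at the bottom. Put $\mathcal C_N(s)=\operatorname{Cov}(Y_N(0),Y_N(s))$. By (F1) and (F3), $\mathcal C_N$ is non-negative and uniformly bounded, and it converges pointwise to the covariance of the limit. We show that $\mathcal C_N(s)\le Cs^{-3/2}$ for $s\ge1$, uniformly in $N$.

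With $r_j=\sqrt{8j+6}$, the classical estimates for Laguerre functions of parameter $\frac12$ [27] give
$$\varphi_j(x)^2\le C\min(1,r_jx)\,\big(r_j^{2/3}+|r_j^2-x^2|\big)^{-1/2}\exp\big(-c\,r_j^{1/2}(x-r_j)_+^{3/2}\big).\tag{22}$$
Let $B=(R+(2N)^{-1/6}\alpha,\infty)\cap(0,\infty)$ at the top, and $B=(0,\alpha/\sqrt{2N})$ at the bottom. In both cases,
$$\int_B\varphi_j^2\le C\tau(1+\alpha^2)(1+\tau|j-N|).\tag{23}$$
At the bottom this follows from $\varphi_j(x)^2\le Cx$. At the top it is trivial for $j<N/2$. For $j\ge N/2$ it follows from
$$\int_y^\infty\varphi_j^2\le Cr_j^{-1/2}\big(r_j^{-1/3}+(r_j-y)_+\big)^{1/2}.$$

Let $\mathcal N(\sigma)$ count the particles in $B$. This one-body observable creates only single particle–hole excitations. By Cauchy–Schwarz and (23), for $s\ge1$,
$$
\begin{aligned}
\operatorname{Cov}(\mathcal N(0),\mathcal N(\tau s))&=\sum_{j<N\le l}e^{-2(l-j)\tau s}\Big(\int_B\varphi_j\varphi_l\Big)^2\\
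&\le C\tau^2(1+\alpha^2)^2\sum_{n\ge1}n(1+\tau n)^2e^{-2n\tau s}\le C\,\frac{(1+\alpha^2)^2}{s^2}.
\end{aligned}
$$
The functions $\min(\mathcal N,1)$ and $\mathcal N-\min(\mathcal N,1)$ are monotone in the same direction. By association, the same bound therefore holds for
$$q_s(\alpha)=\operatorname{Cov}\big(1_{Y_N(0)>\alpha},1_{Y_N(s)>\alpha}\big).$$
The uniform exponential tails of $Y_N$ also give $q_s(\alpha)\le Ce^{-c|\alpha|}$. Interpolating between the two bounds, $q_s(\alpha)\le Cs^{-3/2}e^{-c'|\alpha|}$. Hoeffding's covariance identity, and the Cauchy–Schwarz inequality for the positive operator $e^{-\tau s\mathcal H}$, now yield
$$\mathcal C_N(s)\le\Big(\int\sqrt{q_s(\alpha)}\,d\alpha\Big)^2\le Cs^{-3/2}.$$

Let $Y$ be the limiting process. By dominated convergence,
$$\tau^{-1}\operatorname{Var}\int\omega(\sigma)Y_N(\sigma/\tau)\,d\sigma=\int\mathcal C_N(s)\int\omega(\sigma)\omega(\sigma+\tau s)\,d\sigma\,ds\to\frac{\chi(Y)}{15}<\infty .$$
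Undoing the rescaling gives (16). Finally, $\sum2n\,d_n=[\xi_k,\xi_k]=1$, so (17) gives $\mathcal C_N(s)\ge\mathcal C_N(0)-|s|$. Since $Y(0)$ is not constant, $\chi(Y)>0$. ∎
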